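# Pseudo-Games with Independent Parameters Have Polynomial-Size Equilibrium Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural equilibrium solvers rest on the premise that a small network can be accurate on average over a distribution of games, although individual games are intractable. We prove this premise for every uniformly continuous family of concave $n$-player pseudo-games with $O(n)$ independent bounded parameters. For every $\varepsilon>0$, some generator has expected exploitability and infeasibility at most $\varepsilon$ per player, and a Lipschitz constant independent of $n$. It follows that a ReLU network with one fixed hidden layer of polynomial width reaches the same accuracy, and that polynomially many unsolved instances suffice to select its weights. We assume no monotonicity, no uniqueness, and no randomness in who interacts with whom. The main tool is a dimension-free form of Brouwer's theorem: a Lipschitz map of $\mathbb R^d$ with bounded normalized displacement has an approximate Lipschitz right inverse on Gaussian inputs.

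## 1 Introduction

Markets, shared networks and environmental agreements are often modelled as *pseudo-games* (Arrow and Debreu, 1954), where the actions open to a player depend on what the others do. Their solutions, the *generalized Nash equilibria* (GNE), are hard to compute, and applications tend to need them for many parameter values.

Goktas et al. (2023) propose to pay this cost once. They train a *generator*, which maps the parameters of a pseudo-game to an action profile, against a discriminator that searches for profitable deviations. Their theory covers convergence to a stationary point and generalization within a given hypothesis class. It leaves a prior question open:

> Does any generator of reasonable size have low expected exploitability?

There are reasons for doubt. Equilibria can be exponentially numerous, and they appear and vanish as the parameters move, so there is generally no continuous equilibrium mapping to approximate. Storing one solution does not help when every player's payoff fluctuates by a constant amount. A table of solutions on a net of parameters has exponential size.

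### 1.1 Contributions

We answer the question positively when the parameters are independent.

- Approximate solutions of Brouwer-type equations can be selected by a map whose Lipschitz constant does not depend on the dimension (Theorem 1, Section 3).
- Every uniformly continuous family of concave pseudo-games has such a generator, under every product distribution (Theorem 2, Section 4).
- A shallow network of polynomial size suffices, and its sample complexity is polynomial (Theorem 3, Section 4).

The family itself is worst-case. It may, for example, be any bounded-degree polymatrix game with independent payoff shocks. To our knowledge, no subexponential size bound was known in this generality.

These are existence and sample complexity results. We do not give an efficient training algorithm (see Remark 1). The constants, including the degree of the polynomial, grow extremely fast as $\varepsilon\to0$.

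### 1.2 Additional Related Work

Marris et al. (2022), Duan et al. (2023) and Sun et al. (2026) study learned solvers for games. Hofgard et al. (2026) prove approximation bounds for mean-field games with a regular solution map, at rates that deteriorate with the dimension. Without preprocessing, random perturbations do not make equilibrium computation easy (Boodaghians et al., 2020; Attias et al., 2025).

The approximate selection theorem of Cellina (1969) requires convex solution sets. Dimension-free fixed-point statements can also fail: some Lipschitz self-maps of the Hilbert ball have no approximate fixed points (Lin and Sternfeld, 1985).

Lipschitz and low-degree algorithms have been analyzed for particular mean-field optimization problems, where they often provably fall short of optimality (Gamarnik et al., 2020; Huang et al., 2026). Theorem 1 shows that no such barrier exists for the fixed-point problems studied here.

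Our proof borrows several ideas:

- the martingale description of mean curvature flow (Soner and Touzi, 2003) and its variational time discretization (Almgren et al., 1993);
- the interplay of topology and Gaussian measure in the waist inequality (Gromov, 2003);
- the variance estimate of Kipnis and Varadhan (1986);
- the smoothing of Nesterov (2005);
- Lipschitz regularity in weak optimal transport (Backhoff-Veraguas et al., 2019; Gozlan and Juillet, 2020).

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. For a random vector or matrix, $\|X\|=(\mathbb E|X|^2)^{1/2}$. Lipschitz constants refer to $|\cdot|$, and $\nabla V$ is the Jacobian of $V$. The letter $G$ denotes an independent standard Gaussian vector, $B_s$ a standard Brownian motion, and $\gamma_\rho=N(0,\rho^2I)$.

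### 2.2 Pseudo-Games

A *family of pseudo-games* has $n\ge2$ players and a parameter $\theta\in[0,1]^{mn}$. Player $i$ has:

- a nonempty closed convex action space $\mathcal A_i$ in the unit ball of $\mathbb R^m$;
- a continuous payoff $u_i(\theta,a)$, concave and differentiable in $a_i$;
- a nonempty closed convex feasible set $\mathcal X_i(\theta,a_{-i})\subseteq\mathcal A_i$.

Let $\mathcal A=\prod_i\mathcal A_i$. We measure a profile $a\in\mathcal A$ by

$$
\varphi(\theta,a)=\frac1n\sum_{i=1}^n\Big(\Big[\max_{b\in\mathcal X_i(\theta,a_{-i})}u_i(\theta,b,a_{-i})-u_i(\theta,a)\Big]_++\operatorname{dist}\big(a_i,\mathcal X_i(\theta,a_{-i})\big)\Big).
$$

This loss vanishes exactly at the GNE. At feasible profiles, and hence always in ordinary games, it is the exploitability per player. A *generator* is a map $h:[0,1]^{mn}\to\mathcal A$.

### 2.3 Mathematical Preliminaries

A *modulus* is a nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0$. We write $d_H$ for the Hausdorff distance and $W_2$ for the quadratic Wasserstein distance. Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Appendix A collects the facts about entropy that we use.

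## 3 Lipschitz Equilibrium Mappings

By Brouwer's theorem, a continuous map of $\mathbb R^d$ at bounded distance from the identity is onto. Our main result selects approximate preimages stably.

**Theorem 1 (Dimension-Free Selection).** *For all $L\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $d\ge1$, and let $f:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz with $|f(x)-x|\le L\sqrt d$ for all $x$. Then some $C$-Lipschitz map $h:\mathbb R^d\to\mathbb R^d$ satisfies*

$$
\mathbb E_{g\sim N(0,I)}\,|f(h(g))-g|\le\varepsilon\sqrt d .
$$

The proof, in Appendix B, has three parts.

First, we place a probability measure on the graph of a map. We show that either some smooth deformation contracts the graph's volume on that measure, or there is a diffusion with Lipschitz drift that stays near the graph. The output coordinate of this diffusion follows the driving noise, up to a known drift (Lemmas 3 and 4).

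Second, we deform $f$ a bounded number of times, contracting as much as possible each time. Every deformed map is still onto, so its volume cannot disappear. Schauder's theorem gives a measure that sits where the surviving volume is. On this measure, most steps contract very little.

Third, we run the corresponding diffusions in reverse order, ending on the graph of $f$. Their drifts cancel the deformations, so the final value of $f$ is close to the sum of the noise increments. We arrange for this sum to be close to $g$.

**Remark 1.** The map $h$ cannot in general be found efficiently. Rubinstein (2016) shows that it is PPAD-hard to find $a$ with $|a-T(a)|\le\varepsilon_0\sqrt d$, given a circuit for an $O(1)$-Lipschitz self-map $T$ of $[0,1]^d$, where $\varepsilon_0>0$ is a constant. Extend $T$ by projection and take $f(x)=x-T(\delta x)/\delta$ for a small constant $\delta$. An approximate preimage of one Gaussian $g$ then solves this problem. So solving a single random instance from scratch is PPAD-hard, even though one Lipschitz map solves most instances.

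## 4 Network Size and Sample Complexity

### 4.1 Approximation Bounds

Write $F_i=\nabla_{a_i}u_i$, $F=(F_i)_i$ and $|v|_n=|v|/\sqrt n$.

**Assumption 1.** For all $w=(\theta,a)$ and $w'=(\theta',a')$:

1. (Bounded gradients) $|F_i(w)|\le1$ for every player $i$.
2. (Uniform continuity) Both $|F(w)-F(w')|_n$ and $\big(\frac1n\sum_i d_H(\mathcal X_i(w),\mathcal X_i(w'))^2\big)^{1/2}$ are at most $\omega(|w-w'|_n)$, for a modulus $\omega$.

The second condition holds with $\omega$ independent of $n$ on any interaction graph of bounded degree, provided the local gradients and feasible sets share a modulus. This includes the square-root constraints that Goktas et al. (2023) use to show that exploitability need not be Lipschitz. It also holds for dense network games with $F_i=\psi_i(\theta_i,a_i,(Wa)_i)$, where the $\psi_i$ share a modulus and $\|W\|_{\rm op}$ is bounded.

**Theorem 2 (Lipschitz Generators).** *For all $m,\omega,\varepsilon$ there is a constant $C$ with the following property. For every $n$, every family satisfying Assumption 1 and every product distribution $\mathcal D$ on $[0,1]^{mn}$, some $C$-Lipschitz generator $h$ has*

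$$
\mathbb E_{\theta\sim\mathcal D}\,\varphi(\theta,h(\theta))\le\varepsilon .
$$

The marginals of $\mathcal D$ are arbitrary. They may be discrete, and they may differ from one another.

### 4.2 Generalization Bounds

**Theorem 3 (Polynomial Size and Sample Complexity).** *For all $m,\omega,\varepsilon$ there are constants $C,C'$ and, for each $n$, a fixed vector $\phi(\theta)$ of at most $n^C$ ReLU units, such that the following holds in the setting of Theorem 2. Let $\mathcal H$ consist of the generators*

$$
\theta\mapsto\operatorname{proj}_{\mathcal A}\big(W\phi(\theta)\big),
$$

*where the entries of $W$ have at most $C\log n$ bits.*

1. *Some member of $\mathcal H$ has expected loss at most $\varepsilon$.*
2. *Given $C'(n^{C'}+\log(1/\delta))$ independent samples from $\mathcal D$, with probability at least $1-\delta$ every minimizer of the empirical loss over $\mathcal H$ has expected loss at most $2\varepsilon$.*

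Only the output layer depends on the family and on the distribution. No solved instances are needed.

**Remark 2.** Independence cannot simply be dropped. Let $\mathcal D$ be uniform on $2^{\Omega(n)}$ binary vectors at pairwise Hamming distance at least $n/4$, and assign a sign vector to each. By Kirszbraun's theorem and clipping, the assignment extends to a $4$-Lipschitz map $F$ into $[-1,1]^n$. Take $\mathcal X_i=\mathcal A_i=[-1,1]$ and $u_i=a_iF_i(\theta)$. A generator with expected loss $1/10$ recovers nine tenths of all the signs. By counting, for most assignments its description needs $2^{\Omega(n)}$ bits.

## 5 Conclusion

Under independent parameters, uniformly continuous pseudo-games always have stable generators of polynomial size at any fixed accuracy per player. The computational difficulty of equilibrium can thus be moved entirely into training. The true dependence on $\varepsilon$ remains open, as does the case of many more parameters than action coordinates.

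## A Additional Preliminary Definitions

For a law $\mu$ with a density, $H(\mu)$ is its differential entropy, $\sigma_\mu=\nabla\log\mu$ its score, and $J(\mu)=\int|\sigma_\mu|^2d\mu$ its Fisher information. We use three standard facts on $\mathbb R^{2d}$ (Ambrosio et al., 2008; Bakry et al., 2014).

**(F1)** If $Y=\xi+\rho G$ has law $\mu$, then $\sigma_\mu(Y)=-\mathbb E[G\mid Y]/\rho$ and $-\nabla^2\log\mu\preceq I/\rho^2$. Moreover, $J(\mu)$ is at most $2d/\rho^2$ and is nonincreasing in $\rho$.

**(F2)** Let $b=-\nabla U$ be smooth and Lipschitz. Let $\mu_s$ be the law of the solution of $dX=\frac12b(X)ds+dB$, started with finite entropy and second moment. Put $\mathcal I(s)=\int|\sigma_{\mu_s}-b|^2d\mu_s$. Then $\int U\,d\mu_s-H(\mu_s)$ decreases at rate $\frac12\mathcal I(s)$, and $W_2(\mu_s,\mu_0)\le\frac12\int_0^s\mathcal I^{1/2}$.

**(F3)** Let $\mu'$ have a smooth positive density, finite second moment and finite Fisher information. Then $dY'_r=\sigma_{\mu'}(Y'_r)dr+\sqrt2\,dB_r$, started from $\mu'$, is stationary. For Lipschitz $V$,

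$$
\|V(Y'_r)-V(Y'_0)\|^2\le2r\int|\nabla V|^2d\mu' .
$$

We also need two inequalities for conditional laws. Fix a bounded random vector $\xi$ and $\rho>0$, and put

$$
D(Y)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y\mid\xi)\,\big\|\,N(\xi,\rho^2I)\big)=I(\xi;Y)-H(Y)+\frac{\|Y-\xi\|^2}{2\rho^2}+\text{const}.
$$

If $\xi\to Y\to Y'$ is a Markov chain, data processing gives

$$
D(Y')\le D(Y)+H(Y)-H(Y')+\frac{\|Y'-\xi\|^2-\|Y-\xi\|^2}{2\rho^2}. \tag{1}
$$

Now run $dY'_r=v(Y'_r)dr+\sqrt2\,dB_r$ from $Y'$, where either $v=0$ or $v$ is the score of $Y'$ as in (F3). Let $c_r$ be the score of $\operatorname{law}(Y'_r\mid\xi)$, evaluated at $Y'_r$, and let $Z_r=(Y'_r-\xi)/\rho^2$. The conditional laws move with velocity $v-c_r$, so

$$
\tfrac{d}{dr}D(Y'_r)=\mathbb E\langle c_r+Z_r,\,v-c_r\rangle .
$$

Integration by parts gives $\mathbb E\langle c_r,Z_r\rangle=-2d/\rho^2$. Since $\mathbb E[c_r\mid Y'_r]$ is the score of $Y'_r$, we have $\mathbb E\langle c_r,v\rangle=\mathbb E|v|^2$ in both cases. Using $D\ge0$, we obtain

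$$
\int_0^{r_0}\|c_r+Z_r\|^2dr\le D(Y')+\int_0^{r_0}\Big(\mathbb E\langle v+Z_r,v\rangle+\|Z_r\|^2-\frac{2d}{\rho^2}\Big)dr. \tag{2}
$$

## B Omitted Results and Proofs

Write points of $\mathbb R^{2d}$ as $z=(z^1,z^2)$, and let $\Pi z=z^2$. Let $\mathcal V(\Lambda)$ be the set of $C^1$ maps $V:\mathbb R^{2d}\to\mathbb R^d$ such that

$$
|V|\le\Lambda\sqrt d,\qquad\|\nabla V\|_{\rm op}\le\Lambda,\qquad\|\nabla V(z)-\nabla V(z')\|_{\rm op}\le\Lambda|z-z'| .
$$

This set is convex, symmetric and compact in $C^1_{\rm loc}$.

We first show that averaging over a small displacement makes any function nearly Lipschitz.

**Lemma 1 (Lipschitz Averaging).** *For every $\zeta\in(0,1)$ there is $\ell=\ell(\zeta)$ with the following property. Let $\mu,\mu'$ have finite second moments and $W_2(\mu,\mu')\le\sqrt d/\ell$. Let $V$ be a vector-valued function with $\int|V|^2d\mu'\le d$. Then there are $a\in[1,\ell]$, a coupling $(Y,Y')$ of $\mu$ and $\mu'$, and an $a$-Lipschitz map $\tilde V$ such that*

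$$
a\|Y-Y'\|\le\zeta\sqrt d,\qquad\big\|\tilde V(Y)-\mathbb E[V(Y')\mid Y]\big\|\le\zeta\sqrt d .
$$

*Proof.* Let $q(a)$ be the minimum, over couplings, of

$$
\|\mathbb E[V(Y')\mid Y]\|^2+a^2\|Y-Y'\|^2 .
$$

The first term is the supremum of $\mathbb E[2\langle\psi(Y),V(Y')\rangle-|\psi(Y)|^2]$ over bounded continuous $\psi$. It is therefore lower semicontinuous on the compact set of couplings, and the minimum is attained.

Put $\ell=2^{\lceil3/\zeta^2\rceil}$. Then $q(\ell)\le2d$, and an optimal coupling for $a$ satisfies $\frac34a^2\|Y-Y'\|^2\le q(a)-q(a/2)$. Summing over $a=1,2,4,\dots,\ell$ yields an $a$ with $a\|Y-Y'\|\le\zeta\sqrt d$.

For this coupling put $v(y)=\mathbb E[V(Y')\mid Y=y]$ and $\bar y=\mathbb E[Y'\mid Y=y]$. By first-order optimality, the coupling also minimizes the expectation of the fixed cost $2\langle v(y),V(y')\rangle+a^2|y-y'|^2$.

Draw two independent pairs, and exchange their second coordinates whenever $(y_1,y_2)$ lies in a given symmetric set. This produces another coupling, so it cannot lower the cost. Hence, for almost all $(y_1,y_2)$,

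$$
|v(y_1)-v(y_2)|^2\le a^2\langle y_1-y_2,\bar y_1-\bar y_2\rangle\le a^2\Big|\frac{y_1+\bar y_1}2-\frac{y_2+\bar y_2}2\Big|^2 .
$$

So the support of the law of $((Y+\bar Y)/2,\,v(Y))$ is the graph of an $a$-Lipschitz map. Let $\tilde V$ be its Kirszbraun extension. Then $|\tilde V(Y)-v(Y)|\le a|Y-\bar Y|/2$, and Jensen's inequality finishes the proof. ∎

**Lemma 2 (Lipschitz Scores).** *For all $\rho_0,\alpha>0$ there is $\ell_0$ with the following property. For every bounded random $\xi\in\mathbb R^{2d}$ there are $\rho\in[\rho_0,2\rho_0]$ and an $\ell_0$-Lipschitz map $\tilde b$ such that $Y=\xi+\rho G$, with law $\mu$, satisfies $\|\sigma_\mu(Y)-\tilde b(Y)\|\le\alpha\sqrt d$.*

*Proof.* We choose $r_0$ small and then $\zeta$ much smaller. Here $C$ depends only on $\rho_0$, and $o(1)$ denotes a quantity that these choices make arbitrarily small.

Let $J_w$ be the Fisher information of $\xi+\sqrt w\,G$. By (F1) and the pigeonhole principle, some $\rho\in[\rho_0,2\rho_0]$ has $J_{\rho^2}-J_{\rho^2+2r_0}\le Cr_0d$.

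Apply Lemma 1 to $\sigma_\mu/C$ with both marginals equal to $\mu$, exchanging the names of the two variables. We get $Y'\sim\mu$ and a $C\ell(\zeta)$-Lipschitz map $\tilde b$ with

$$
\|Y-Y'\|\le\zeta\sqrt d,\qquad\big\|\tilde b(Y)-\mathbb E[\sigma_\mu(Y)\mid Y']\big\|\le C\zeta\sqrt d .
$$

Take $\xi\to Y\to Y'$ to be Markov. Then (1) gives $D(Y')\le C\zeta d$. Apply (2) with $v=0$. Since $\|Z_r-G/\rho\|=o(1)\sqrt d$ for $r\le r_0$, some such $r$ has $\|c_r+G/\rho\|=o(1)\sqrt d$.

The score of $Y'_r$ is $\mathbb E[c_r\mid Y'_r]$, and its squared norm is $J_{\rho^2+2r}$. Therefore

$$
\big\|\mathbb E[\sigma_\mu(Y)\mid Y']\big\|=\big\|\mathbb E[G/\rho\mid Y']\big\|\ge\big\|\mathbb E[G/\rho\mid Y'_r]\big\|\ge\|\sigma_\mu(Y)\|-o(1)\sqrt d .
$$

By Pythagoras, $\|\sigma_\mu(Y)-\mathbb E[\sigma_\mu(Y)\mid Y']\|=o(1)\sqrt d$, which proves the claim. ∎

The next lemma turns an approximate integration-by-parts identity into a diffusion with Lipschitz drift. It assumes no regularity of $\pi$, $M$ or $e$.

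**Lemma 3 (Following the Noise).** *For all $B\ge1$ and $\varepsilon\in(0,1)$ there is $\Lambda$ such that the following holds for $d\ge\Lambda$. Let $\xi\in\mathbb R^{2d}$ have law $\pi$, with $|\xi|\le B\sqrt d$. Let $\beta:\mathbb R^{2d}\to\mathbb R^d$ be $B$-Lipschitz, with $|\beta(0)|\le B\sqrt d$. Let the matrix $M=M(\xi)$ and the vector $e=e(\xi)$ satisfy $\|M\|_{\rm op}\le2$ and $\|e\|\le B\sqrt d$. Suppose that*

$$
\big|\mathbb E\big[\langle\Pi+M,\nabla V(\xi)\rangle+\langle\beta(\xi)+e,V(\xi)\rangle\big]\big|\le d/\Lambda\quad\text{for all }V\in\mathcal V(\Lambda). \tag{3}
$$

*Then there are $\rho\le\varepsilon$ and a $\Lambda$-Lipschitz map $b$ such that the solution of*

$$
X_0=\xi+\rho G,\qquad dX_s=\tfrac12b(X_s)\,ds+dB_s
$$

*satisfies, for all $\tau\in[0,1]$, both $W_2(\operatorname{law}X_\tau,\pi)\le\varepsilon\sqrt d$ and*

$$
\Big\|\int_0^\tau(\Pi b-\beta)(X_s)\,ds\Big\|\le4\sqrt\tau\,\|M\|+4\tau\|e\|+\varepsilon\sqrt d .
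$$

*Proof.* Put $\rho_0=\varepsilon/(20B)$. Constants $C$ depend only on $B$ and $\rho_0$. We choose $\alpha,r_0,\zeta,\lambda,1/\Lambda$ in this order, each sufficiently small in terms of everything before it. We write $o(1)$ for quantities that this makes arbitrarily small.

**Step 1: the drift.** Lemma 2, with accuracy $\alpha^2$, gives $\rho$ and an $\ell_0$-Lipschitz map $\tilde b$. Let $Y=X_0$ have law $\mu$, put $U_0=-\log\mu$, and let

$$
S=\{y:\ |y|\le(B+1)\sqrt d,\ \ |\sigma_\mu(y)-\tilde b(y)|\le\alpha\sqrt d\}.
$$

For large $d$ we have $\mathbb P(Y\notin S)\le2\alpha^2$. For $y\in S$ define

$$
p_y(z)=U_0(y)+\langle\nabla U_0(y),z-y\rangle+|z-y|^2/\rho^2,\qquad a_y=\nabla U_0(y)-2y/\rho^2 .
$$

By (F1), $|a_y|\le C\sqrt d$ and $p_y(z)\ge U_0(z)+|z-y|^2/(2\rho^2)$. Minimizing over probability measures $\varpi$ on the compact set $S$, put

$$
U(z)=\min_\varpi\Big\{\int p_y(z)\,d\varpi+\frac\lambda2\Big|\int a_y\,d\varpi\Big|^2\Big\},\qquad b=-\nabla U .
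$$

The function $p_y(z)-|z|^2/\rho^2$ is affine in $z$ with slope $a_y$. Hence $|z|^2/\rho^2-U(z)$ is the conjugate of a $\lambda$-strongly convex function, evaluated at $-z$. So $b$ is $(2/\rho^2+1/\lambda)$-Lipschitz, and for a minimizer $\varpi_z$,

$$
b(z)=\int\big(\sigma_\mu(y)-2(z-y)/\rho^2\big)\,d\varpi_z(y),\qquad|b(z)|\le C(\sqrt d+|z|). \tag{4}
$$

Moreover, $U\le U_0+C\lambda d$ on $S$, and everywhere

$$
U(z)\ge U_0(z)+\frac1{2\rho^2}\int|z-y|^2d\varpi_z(y).
$$

We may take $U$ smooth, since mollification changes $U$ and $b$ uniformly by arbitrarily little. By (4) and Grönwall's inequality, $\mathbb E|X_s|^4\le Cd^2$ for $s\le1$.

**Step 2: the law barely moves.** Until the last paragraph of the proof we condition on $\{Y\in S\}$. The symbols $\|M\|$ and $\|e\|$ keep their unconditional meaning, and conditioning increases these norms by a factor of at most $2$.

Let $\mu_s$ be the conditional law of $X_s$. Its free energy is

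$$
\int U\,d\mu_s-H(\mu_s)=\mathrm{KL}(\mu_s\|\mu)+\int(U-U_0)\,d\mu_s .
$$

Both terms on the right are nonnegative, and their sum at $s=0$ is at most $C\lambda d$. By (F2), for $s\le1$,

$$
\int_0^1\mathcal I\le C\lambda d,\qquad W_2(\mu_s,\mu_0)\le C\sqrt{\lambda d},\qquad\iint|z-y|^2d\varpi_z\,d\mu_s\le C\lambda d . \tag{5}
$$

The last bound, (4) and the definition of $S$ give $\|(b-\tilde b)(X_s)\|\le2\alpha\sqrt d$. Since the free energy decreases, (4) and (5) also give

$$
H(\mu_0)-H(\mu_s)\le\int U\,d(\mu_0-\mu_s)\le C\sqrt\lambda\,d .
$$

Call $s>0$ *good* if $\mathcal I(s)\le\alpha^2d$. The other times in $[0,1]$ have measure $o(1)$.

**Step 3: transferring (3) to $\mu_s$.** Let $s$ be good. Let $V$ be Lipschitz, with any constant, and satisfy $|V(z)|\le C(\sqrt d+|z|)$. We claim that, with the norms of $V$ and $\nabla V$ taken in $L^2(\mu_s)$,

$$
\int\langle\Pi b-\beta,V\rangle\,d\mu_s\le\big(2\|M\|+o(1)\sqrt d\big)\|\nabla V\|+\big(2\|e\|+5B\rho_0\sqrt d\big)\|V\|+o(1)d. \tag{6}
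$$

By (5), Lemma 1 applies to $\mu_0,\mu_s$ and $V/C$. It gives $Y'\sim\mu_s$ and a $C\ell(\zeta)$-Lipschitz map $\tilde V$ with

$$
\|Y-Y'\|\le\zeta\sqrt d,\qquad\big\|\tilde V(Y)-\mathbb E[V(Y')\mid Y]\big\|\le C\zeta\sqrt d .
$$

Take $\xi\to Y\to Y'$ to be Markov. Since $|Y|\le(B+1)\sqrt d$ and $V$ grows linearly, we may project $\tilde V$ onto a ball of radius $C\sqrt d$ and keep these estimates. Then $\tilde V*\gamma_\rho\in\mathcal V(\Lambda)$.

Put $N=(\Pi+M)G/\rho+\beta(\xi)+e$, so that $\|N\|\le C\sqrt d$. By Gaussian integration by parts, hypothesis (3) for $\tilde V*\gamma_\rho$ says that the unconditional mean of $\langle N,\tilde V(Y)\rangle$ is at most $d/\Lambda$ in absolute value. The event $\{Y\notin S\}$ contributes at most $C\alpha d$. By the Markov property, under our conditioning,

$$
\mathbb E\langle N,V(Y')\rangle=o(1)d. \tag{7}
$$

Next run the stationary diffusion $Y'_r$ of (F3), with $v=\sigma_{\mu_s}$. The chain rule for relative entropy gives $D(Y)\le\log2$, so (1) gives $D(Y')\le C\zeta d$. For $r\le r_0$ we have $\|Y'_r-Y\|\le(\zeta+2\sqrt{r_0})\sqrt d$. Comparing successively with $b(Y'_r)$, $\tilde b(Y'_r)$ and $\tilde b(Y)$ gives

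$$
\|v(Y'_r)-\sigma_\mu(Y)\|\le5\alpha\sqrt d .
$$

So the integrand on the right of (2) is within $C\alpha d$ of the conditional mean of

$$
\langle\sigma_\mu(Y)+G/\rho,\ \sigma_\mu(Y)\rangle+(|G|^2-2d)/\rho^2 .
$$

By (F1), this variable has unconditional mean zero and $L^2$ norm at most $Cd$. Its conditional mean is therefore at most $C\alpha d$. Hence (2) provides an $r\le r_0$ with $\|c_r+G/\rho\|\le C\sqrt{\alpha d}$.

In (7), replace $Y'$ by $Y'_r$, which by (F3) costs at most $C\sqrt{r_0d}\,\|\nabla V\|$. Then replace $G/\rho$ by $-c_r$, which costs $o(1)d$. Integrating by parts conditionally on $\xi$ gives

$$
\Big|\mathbb E\big[\langle\Pi+M,\nabla V(Y'_r)\rangle+\langle\beta(\xi)+e,V(Y'_r)\rangle\big]\Big|\le o(1)\big(d+\sqrt d\,\|\nabla V\|\big).
$$

Since $Y'_r\sim\mu_s$ and $s$ is good,

$$
\mathbb E\langle\Pi,\nabla V(Y'_r)\rangle=-\int\langle\Pi b,V\rangle\,d\mu_s+o(1)d .
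$$

Also $\|\beta(\xi)-\beta(Y'_r)\|\le5B\rho_0\sqrt d$. Cauchy–Schwarz now gives (6).

**Step 4: the time integral.** Put $\psi=\Pi b-\beta$ and

$$
V_s(z)=\mathbb E\Big[\int_s^\tau\psi(X_{s'})\,ds'\ \Big|\ X_s=z\Big].
$$

This function is Lipschitz, and (4) gives $|V_s(z)|\le C(\sqrt d+|z|)$. Itô's formula and the Markov property give two expressions for the same second moment:

$$
\Big\|\int_s^\tau\psi(X_{s'})\,ds'\Big\|^2=\|V_s\|^2+\int_s^\tau\|\nabla V_{s'}\|^2ds'=2\int_s^\tau\!\!\int\langle\psi,V_{s'}\rangle\,d\mu_{s'}\,ds' .
$$

Let $\Theta^2$ be the supremum of this quantity over $s\le\tau$. Use (6) at good times and the bound $Cd$ at the others. Then

$$
\Theta^2\le\big(4\sqrt\tau\|M\|+4\tau\|e\|+(10B\rho_0+o(1))\sqrt d\big)\,\Theta+o(1)d .
$$

As $10B\rho_0=\varepsilon/2$, this proves the integral bound on $\{Y\in S\}$, with room to spare. The Wasserstein bound there follows from (5) and $\rho\sqrt{2d}\le\varepsilon\sqrt d/5$. By the fourth-moment bound, $\{Y\notin S\}$ adds only $C\sqrt{\alpha d}$ to either estimate. ∎

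We next bound the effect of a deformation on volume. For $d\times2d$ matrices define

$$
Q(N)=\min_A\big\{2|A|^2+2\|N-A\|_*\big\}.
$$

This function is convex and $C^1$. Its conjugate is $|M|^2/8$ on $\{\|M\|_{\rm op}\le2\}$ and infinite elsewhere. So $M=\nabla Q(N)$ satisfies

$$
\|M\|_{\rm op}\le2,\qquad\langle M,N\rangle-Q(N)=|M|^2/8. \tag{8}
$$

For an immersion $\iota:\mathbb R^d\to\mathbb R^{2d}$, let $w_\iota=\frac12\log\det(\nabla\iota^\top\nabla\iota)$.

**Lemma 4 (Volume Bound).** *Let $\iota(x)=(sx,\Phi(x))$ and $\iota'(x)=(sx/2,\ \Phi(x)+V(\iota(x)))$, where $s>0$ and $\Phi,V$ are $C^1$. With $N=\nabla V(\iota(x))$,*

$$
w_{\iota'}(x)-w_\iota(x)\le\langle\Pi,N\rangle+Q(N).
$$

*Proof.* Let $O$ be the polar factor of $\nabla\iota(x)$, with upper and lower blocks $O_1,O_2$, and let $P=OO^\top$. Let $W_A$ be the matrix with blocks $O_1/2$ and $O_2+AO$. The left side is the sum of the logarithms of the singular values of $W_N$. For any $A$, it is therefore at most

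$$
\|W_N\|_*-d\le\tfrac12(|W_A|^2-d)+\|N-A\|_* .
$$

Since $|\Pi(I-P)|^2=d-|O_2|^2=|O_1|^2$,

$$
\tfrac12(|W_A|^2-d)=-\tfrac38|O_1|^2+\langle\Pi P,A\rangle+\tfrac12|AO|^2\le\langle\Pi,A\rangle+\tfrac76|A|^2 .
$$

Finally, $\langle\Pi,A\rangle\le\langle\Pi,N\rangle+\|N-A\|_*$. Minimize over $A$. ∎

### Proof of Theorem 1

By mollifying slightly, we may assume that $f$ is $C^1$. We may also assume that $d$ exceeds any given function of $L$ and $\varepsilon$. Indeed, apply the result to the product of $j$ copies of $f$. By Cauchy–Schwarz, some block has expected error at most $\varepsilon\sqrt d$, and we fix the inputs of the other blocks at favorable values.

Let $\eta,t\in(0,1)$ with $1/t$ an integer, and put $K=t^{-2}$ and $s_k=2^{1-k}$. Constants $\Lambda_1,\dots,\Lambda_K$ will be chosen in Step 3.

**Step 1: deforming $f$.** Let $\nu$ be a law on $\mathbb R^d$ with full support. Starting from $\Phi_1=\Psi_1=f$, define for $k=1,\dots,K$

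$$
\Phi_{k+1}=\Phi_k+V_k\circ\iota_k,\qquad\Psi_{k+1}=\Psi_k+tR_k .
$$

Here $\iota_k(x)=(s_kx,\Phi_k(x))$, $R_k=\Phi_k-\Psi_k$, and $V_k$ minimizes over $\mathcal V(\Lambda_k)$ the convex functional

$$
\mathcal F_k(V)=\mathbb E_\nu\Big[\langle\Pi,\nabla V\rangle+Q(\nabla V)+\frac{2(1-t)\langle R_k,V\rangle+|V|^2}t\Big].
$$

Both $V$ and $\nabla V$ are evaluated at $\iota_k(x)$. A minimizer exists by compactness, and $V_k\circ\iota_k$ is unique by strict convexity.

Let $w_k=w_{\iota_k}$. With norms in $L^2(\nu)$, put

$$
\mathcal E_k=\mathbb E_\nu w_k+\|R_k\|^2/t,\qquad\kappa_k=\mathcal E_k-\mathcal E_{k+1}.
$$

Since $R_{k+1}=(1-t)R_k+V_k\circ\iota_k$, Lemma 4 gives $\kappa_k\ge\|R_k\|^2-\mathcal F_k(V_k)$.

Put $M_k=\nabla Q(\nabla V_k)$ and $e_k=2V_k/t-2R_k$. The derivative of $\mathcal F_k$ at $V_k$ is

$$
\mathcal F_k'[V]=\mathbb E_\nu\big[\langle\Pi+M_k,\nabla V\rangle+\langle2R_k/t+e_k,V\rangle\big].
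$$

Optimality gives $\mathcal F'_k[V_k]\le0$. By (8), $\mathcal F'_k[V_k]-\mathcal F_k(V_k)=\|M_k\|^2/8+\|V_k\|^2/t$. Hence

$$
\kappa_k\ge\|R_k\|^2+\|V_k\|^2/t+\|M_k\|^2/8,\qquad\|e_k\|^2\le8\kappa_k/t. \tag{9}
$$

For $V\in\mathcal V(\Lambda_k)$, optimality also gives $\mathcal F'_k[V]\ge\mathcal F'_k[V_k]\ge\mathcal F_k(V_k)\ge-\kappa_k$. By symmetry and scaling,

$$
|\mathcal F'_k[V]|\le\kappa_k\Lambda/\Lambda_k\quad\text{for all }\Lambda>0\text{ and }V\in\mathcal V(\Lambda). \tag{10}
$$

**Step 2: choosing the measure.** Send $\nu$ to the law with density

$$
\mathcal Z^{-1}\,e^{w_{K+1}(x)}\,(2\pi\eta)^{-d/2}\,e^{-|\Phi_{K+1}(x)|^2/(2\eta)},
$$

where $\mathcal Z$ is the normalizing constant.

For fixed $d$, both $w_{K+1}$ and $\Phi_{K+1}(x)-x$ are bounded uniformly in $x$ and $\nu$. So the density lies between $c_1e^{-|x|^2/\eta}$ and $c_2e^{-|x|^2/(4\eta)}$, with $c_1,c_2>0$ independent of $\nu$. The laws obeying these bounds form a convex, weakly compact set.

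The map is continuous on this set. Indeed, by induction on $k$, limits of minimizers are minimizers, and uniqueness makes $\Phi_k$ depend continuously on $\nu$ in $C^1_{\rm loc}$. The Schauder–Tychonoff theorem gives a fixed point, which we call $\nu$ from now on.

By Brouwer's theorem, $\Phi_{K+1}$ is onto. Since $e^{w_{K+1}}\ge|\det\nabla\Phi_{K+1}|$, the area formula gives $\mathcal Z\ge1$. At the fixed point, this reads

$$
0\le\log\mathcal Z=H(\nu)+\mathbb E_\nu w_{K+1}-\frac{\|\Phi_{K+1}\|^2}{2\eta}-\frac d2\log(2\pi\eta).
$$

Put $\kappa=\sum_k\kappa_k$. We have $\mathcal E_1\le\frac d2\log(1+L^2)$ and $H(\nu)\le\|x\|^2/16+\frac d2\log(16\pi)$. Therefore

$$
\kappa+\frac{\|R_{K+1}\|^2}t+\frac{\|\Phi_{K+1}\|^2}{2\eta}\le\frac d2\log\frac{8(1+L^2)}\eta+\frac{\|x\|^2}{16}.
$$

Moreover, $f=\Phi_{K+1}-R_{K+1}-t\sum_{k\le K}R_k$, and (9) gives $\|t\sum_{k\le K}R_k\|^2\le\kappa$. So

$$
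\|x\|^2\le4\big(L^2d+\|\Phi_{K+1}\|^2+\|R_{K+1}\|^2+\kappa\big).
$$

Combining the last two displays, there is $A=C(L)\log(8/\eta)\ge1$ such that

$$
\kappa\le Ad,\qquad\|x\|^2\le Ad,\qquad\|R_{K+1}\|^2\le tAd,\qquad\|\Phi_{K+1}\|^2\le\eta Ad. \tag{11}
$$

Crucially, $A$ depends neither on $t$ nor on the $\Lambda_k$.

**Step 3: a diffusion for each level.** Let $\chi:\mathbb R^d\to[0,1]$ equal $1$ for $|x|^2\le2Ad$ and $0$ for $|x|^2\ge8Ad$, with $|\nabla\chi|=O(d^{-1/2})$ and $\|\nabla^2\chi\|_{\rm op}=O(1/d)$. Put $\nu'=\chi\nu/\int\chi\,d\nu$. By (11), $\nu'\le2\nu$.

At level $k$ we apply Lemma 3 to

$$
\xi=\iota_k(x)\ \text{ with } x\sim\nu',\qquad\beta(z)=2R_k(z^1/s_k)/t,\qquad M=M_k,\qquad e=e_k .
$$

The constants are chosen in increasing order of $k$, independently of $d$ and $f$. The bound $B$ required by the lemma depends only on $L,\eta,t$ and $\Lambda_1,\dots,\Lambda_{k-1}$. Choose an accuracy $\varepsilon_k$ sufficiently small in terms of $L,\eta,t$ and all constants of lower levels. Let $\Lambda'_k$ be the constant that Lemma 3 returns.

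To verify (3) for $V\in\mathcal V(\Lambda'_k)$, apply (10) to $\chi(z^1/s_k)V(z)$. This map lies in $\mathcal V(O(\Lambda'_k/s_k^2))$. The term containing $\nabla\chi$ has rank one, so its pairing with $\Pi+M_k$ is $O(\Lambda'_k/s_k)$, independently of $d$. The left side of (3) is thus

$$
O\Big(\frac{Ad\,\Lambda'_k}{s_k^2\Lambda_k}+\frac{\Lambda'_k}{s_k}\Big).
$$

This is at most $d/\Lambda'_k$ once $\Lambda_k$ and $d$ are large enough.

Given an input $x$, run the resulting diffusion $X$ from $\iota_k(x)+\rho G$, driven by a Brownian motion $B^k$. Put $x(s)=X^1_s/s_k$, and define

$$
\mathrm{err}_k(\tau)=\Phi_k(x(\tau))-\Phi_k(x)-\Pi B^k_\tau-\frac1t\int_0^\tau R_k(x(s))\,ds .
$$

Suppose first that $x\sim\nu'$. Then the law of $x(s)$ is within $\varepsilon_k\sqrt d/s_k$ of $\nu'$ in $W_2$. Also, the Lipschitz function $z\mapsto z^2-\Phi_k(z^1/s_k)$ vanishes at $\xi$, so it is negligible at $X_\tau$. Lemma 3 and (9) give, for $\tau\le1$,

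$$
\begin{aligned}
\|\mathrm{err}_k(\tau)\|&\le8\big(\sqrt\tau+\tau/\sqrt t\big)\sqrt{\kappa_k}+o(1)\sqrt d,\\
\max\big\{\|R_k(x)\|^2,\ \|R_k(x(\tau))\|^2\big\}&\le2\kappa_k+o(1)d .
\end{aligned} \tag{12}
$$

From here on, $o(1)$ is made arbitrarily small by the choice of the $\varepsilon_j$, with $\eta$ and $t$ fixed.

**Step 4: composing the levels.** Draw $x_{K+1}\sim\nu'$. For $k=K,\dots,1$, independently draw $I_k\sim\mathrm{Bernoulli}(t)$ and an exponential time $\tilde\tau_k$ of mean $t$. Put $\tau_k=\min(\tilde\tau_k,1)$. If $I_k=0$, set $x_k=x_{k+1}$. Otherwise run level $k$ on input $x_{k+1}$ with fresh noise, and set $x_k=x(\tau_k)$.

For fixed noise, each level is Lipschitz in its input, by Grönwall's inequality. Hence

$$
W_2(\operatorname{law}x_{k+1},\nu')\le\sum_{j>k}C_j\varepsilon_j\sqrt d,
$$

where $C_j$ is determined before $\varepsilon_j$ is chosen. So (12) also holds for the actual inputs.

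Using $\Psi_k=\Phi_k-R_k$ and $\Psi_{k+1}=\Psi_k+tR_k$, we get

$$
\begin{aligned}
\Psi_k(x_k)-\Psi_{k+1}(x_{k+1})={}&I_k\Pi B^k_{\tau_k}+I_k\,\mathrm{err}_k(\tau_k)+(I_k-t)R_k(x_{k+1})\\
&+I_k\Big[\frac1t\int_0^{\tau_k}R_k(x(s))\,ds-R_k(x(\tau_k))\mathbf 1_{\tilde\tau_k<1}\Big]\\
&-I_kR_k(x(1))\mathbf 1_{\tilde\tau_k\ge1}.
\end{aligned}
$$

Sum over $k$. The left side telescopes to $f(x_1)-\Psi_{K+1}(x_{K+1})$. Up to $o(1)\sqrt d$, the last four terms on the right are bounded as follows.

- By (12), the second terms have total expected norm at most $16t\sum_k\sqrt{t\kappa_k}\le16\sqrt{t\kappa}$.
- The third terms are martingale differences. Their sum has $L^2$ norm at most $\sqrt{2t\kappa}$.
- Each bracket is a compensated jump. Given the path, it has mean zero and second moment $\mathbb E[|R_k(x(\tau_k))|^2\mathbf 1_{\tilde\tau_k<1}]$. The sum of the fourth terms therefore also has $L^2$ norm at most $\sqrt{2t\kappa}$.
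- The fifth terms have total expected norm at most $e^{-1/t}\sqrt{2\kappa}\le\sqrt{2t\kappa}$.

It remains to treat the first terms. The total time $\bar\tau=\sum_kI_k\tau_k$ has mean $1-e^{-1/t}$ and variance at most $2t$. Given the $I_k$ and $\tau_k$, concatenating the paths $\Pi B^k$ that are used yields a Brownian motion on $[0,\bar\tau]$.

Generate this motion as $sg/\sqrt{\bar\tau}$ plus a Brownian bridge, where $g\sim N(0,I)$ is independent of all other randomness. If $\bar\tau=0$, then $g$ is unused. The first terms sum to $\sqrt{\bar\tau}\,g$, which is within $O(\sqrt{td})$ of $g$ in expectation.

Since $\Psi_{K+1}=\Phi_{K+1}-R_{K+1}$, (11) now gives

$$
\mathbb E|f(x_1)-g|\le O\big(\sqrt{\eta A}+\sqrt{tA}\big)\sqrt d+o(1)\sqrt d .
$$

Choose $\eta$, then $t$, then the $\varepsilon_k$, so that this is at most $\varepsilon\sqrt d$.

Fix all randomness other than $g$ at a value for which the bound holds, and put $h(g)=x_1$. Replacing $g$ by $g'$ changes each driving path uniformly by at most $\sqrt K|g-g'|$. The noise is additive, and the drift at level $k$ is $\Lambda'_k$-Lipschitz. By Grönwall's inequality, $h$ is Lipschitz with a constant depending only on $L$ and $\varepsilon$. ∎

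### Proof of Theorem 2

**A fixed-point residual.** Let $T_i(\theta,a)$ be the projection of $a_i+F_i(\theta,a)$ onto $\mathcal X_i(\theta,a_{-i})$. Put $\mathrm{res}(\theta,a)=|T(\theta,a)-a|_n$, which is at most $2$.

For $b\in\mathcal X_i$, the projection inequality gives $\langle F_i,b-T_i\rangle\le2|T_i-a_i|$. Thus $\langle F_i,b-a_i\rangle\le3|T_i-a_i|$. By concavity, and because $T_i\in\mathcal X_i$, we get $\varphi\le4\,\mathrm{res}$. It suffices to make the expected residual small.

The projections $p,p'$ of a point $z$ onto closed convex sets $\mathcal X,\mathcal X'$ satisfy

$$
|p-p'|^2\le(|z-p|+|z-p'|)\,d_H(\mathcal X,\mathcal X').
$$

So $T$ has modulus $\omega'(r)=r+\omega(r)+\sqrt{6\omega(r)}$ in the norm $|\cdot|_n$.

Fix a small $\delta>0$ and take a maximal $\delta$-separated subset of the domain of $T$, in this norm. The domain is convex, so $T$ is $2\omega'(\delta)/\delta$-Lipschitz on this subset. Extend the restriction by Kirszbraun's theorem. Then project its input onto the domain and its output onto $\mathcal A$. The resulting Lipschitz map $\tilde T:\mathbb R^{2mn}\to\mathcal A$ is within $3\omega'(\delta)$ of $T$ on the domain.

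**Gaussian coordinates.** Let $P_j$ be the distribution function of $\theta_j+\delta G_j$, and let $P_0$ be the standard normal one. Put $r_j=P_0^{-1}\circ P_j$. The variables $g_j=r_j(\theta_j+\delta G_j)$ are independent standard Gaussians.

Among functions $\psi$ with values in $[0,1]$ and a given Gaussian mean, $|\mathbb E[G_j\psi(G_j)]|$ is largest for the indicator of a half-line. This gives $\delta P_j'\le P_0'(r_j)$, so $r_j$ is $1/\delta$-Lipschitz.

On $[0,1]$ we also have $r_j'\ge\sqrt{2\pi}\,P_j'\ge\delta^{-1}e^{-1/(2\delta^2)}$. Let $q_j$ be $r_j^{-1}$ clipped to $[0,1]$. Then $q=(q_j)_j$ has a Lipschitz constant depending only on $\delta$, and $|q(g)-\theta|\le\delta|G|$.

**Applying Theorem 1.** On $\mathbb R^{2mn}$, the map

$$
f(v,x)=\big(v,\ x-\tilde T(q(v),\delta x)/\delta\big)
$$

satisfies the hypotheses of Theorem 1, with $L$ independent of $n$. Apply the theorem with sufficiently high accuracy to the input $(g,g')$, where $g'$ is an independent standard Gaussian.

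We obtain $(v,x)$, depending on $(g,g')$ in a Lipschitz way, with

$$
\mathbb E\big|\delta x-\tilde T(q(g),\delta x)\big|_n\le2\delta\sqrt m .
$$

The profile $a=\operatorname{proj}_{\mathcal A}(\delta x)$ then satisfies

$$
\mathbb E\,\mathrm{res}(\theta,a)\le2\delta\sqrt m+3\omega'(\delta)+\mathbb E\min\{2,\omega'(\delta|G|_n)\}.
$$

By Markov's inequality, the right side tends to zero with $\delta$, uniformly in $n$. Fixing $G$ and $g'$ at favorable values leaves a generator whose Lipschitz constant in $\theta$ is independent of $n$. ∎

### Proof of Theorem 3

By the preceding proof, there is a $C_0$-Lipschitz generator $h$ with expected residual at most $\varepsilon/8$. The residual is bounded, and its modulus is independent of $n$. So it suffices to approximate $h$ within $\zeta\sqrt n$ in $L^2(\mathcal D)$, for a constant $\zeta>0$. Projection onto $\mathcal A$ only decreases the error.

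Consider the orthogonal Efron–Stein decomposition

$$
h=\sum_Sh_S,\qquad h_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[h\mid\theta_{S'}].
$$

If $\theta^{(j)}$ is $\theta$ with coordinate $j$ resampled, then

$$
\sum_S|S|\,\|h_S\|^2=\frac12\sum_j\|h(\theta)-h(\theta^{(j)})\|^2\le C_0^2mn .
$$

Discarding the terms with $|S|>k_0:=\lceil4C_0^2m/\zeta^2\rceil$ therefore costs at most $\zeta\sqrt n/2$. At most $(mn+1)^{k_0}$ terms remain. Each is a $2^{k_0}C_0$-Lipschitz function of at most $k_0$ coordinates, bounded by $2^{k_0}\sqrt n$.

Extend each term evenly and periodically. Fejér means of polynomial degree approximate it uniformly to any prescribed inverse-polynomial accuracy. Each of the polynomially many sinusoids that appear is a function of one linear form in $\theta$. Piecewise-linear interpolation on a polynomial grid approximates it by a combination of ReLU units.

These units depend neither on the family nor on $\mathcal D$. The coefficients are polynomially bounded and can be rounded to $O(\log n)$ bits. This proves part 1.

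For part 2, note that $\log|\mathcal H|\le n^{O(1)}$ and $0\le\varphi\le4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical losses are within $\varepsilon/2$ of their expectations. ∎
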